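# Learning from Mislabeled Training Samples at the Minimax Rate When the Class Shape Is Unknown

Claude

*Autonomous unpublished manuscript*

*Abstract*—With mislabeled training samples, the usual stochastic approximation estimates of class parameters converge to mixtures of the true values. We give a recursive procedure that converges to the true values without knowing the labeling error probabilities or the form of the class distributions. We assume that the class distributions of one real feature are translates of each other, with a known bound on their second moments. We also assume that each label is correct with probability exceeding one half by a known margin. The class means of this feature are then learned with probability one and in mean square, even if some coincide. If they are distinct, so is every parameter having a square-integrable unbiased statistic. For every number $m\ge2$ of classes, the procedure with gains $1/(t+1)$ learns these means at the minimax rate. With $t$ samples per label, this rate is $t^{-1/(2m+2)}$ if and only if $m\le4$. For $m\ge5$ it is a strictly slower rational power of $t$, whose exponent we bound but do not determine.

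## I. INTRODUCTION

A classifier trained on wrongly labeled samples learns the wrong parameters, an effect studied at least since Lachenbruch [1]. Pathak-Pal and Pal [2] described it for recursive learning with $m$ classes. They showed that stochastic approximation estimates converge, almost surely and in mean square, to convex combinations of the true parameters. They also observed that the combinations can be inverted if their coefficients are known. Later work on stochastic approximation, for instance [3], weakens the conditions on moments and gains but leaves the limit unchanged.

Removing the bias when the error probabilities are unknown requires some structure. Katz-Samuels, Blanchard, and Scott [4] use irreducibility of the class distributions, which fails, for example, for translates of a Laplace density. Hahn and Xia [5] use a known parametric family.

The closest work is that of Chen, Hu, and Lewbel [6], [7] and Gassiat and Rousseau [8]. In [6], a regression on a misclassified binary variable is identified in closed form. In [7], the case of several categories is identified under monotonicity and rank conditions, and a sieve estimator is shown to be root-$t$ asymptotically normal. In [8], identification and root-$t$ estimation are obtained for translates of an unknown law with dependent hidden classes.

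Thus identification and the root-$t$ rate at a fixed model with distinct locations are known in this kind of problem. These results do not say how many samples are needed when the classes may be close. For unlabeled samples and a known smooth shape, such as the normal, that question was answered by Heinrich and Kahn [9] and Wu and Yang [10]: the minimax rate in Wasserstein distance is $t^{-1/(4m-2)}$. We know of no corresponding result for mislabeled samples of unknown shape.

In this correspondence we add to the setup of [2] the translation and majority assumptions stated in the abstract. The findings are as follows.

1. A procedure with fixed memory learns the true class means of the translated feature, with no separation condition. If these means are distinct, it also learns the mixing coefficients and all the parameters considered in [2].
2. With gains $1/(t+1)$, its worst-case error for these means is of order $t^{-1/(2\theta)}$, and no estimator has a better order. Here $\theta=m+1$ for $m\le4$, whereas $m+2-3/(m-1)\le\theta<2m-1$ for $m\ge5$.
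3. If the means lie in an interval of length $\lambda\le1$, they can be learned with worst-case error $o(\lambda)$ exactly when $t\lambda^{2m+2}\to\infty$. This holds for every $m$.

Several tools are borrowed. An unknown characteristic function is eliminated in [7], [8], and unknown multipliers of Fourier data are fitted in sensor calibration [11]. Comparison of discrete measures by Newton interpolation comes from [10]. The use of a modulus of continuity to determine a minimax rate comes from Donoho and Liu [12]. The main new steps are Lemmas 2 and 3.

## II. STATEMENT OF THE PROBLEM

Consider $m\ge2$ classes and a feature vector $X\in\mathbb R^N$. Let $w$ be the true class and $\hat w$ the given label. For each $k$ we observe $X_1^{(k)},X_2^{(k)},\dots$, drawn from the law of $X$ given $\hat w=k$. All samples are independent. Class $j$ has a parameter $\varphi_j\in\mathbb R^q$, and we assume the following.

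**A1)** There is a statistic $f$ with $\mathbb E(f(X)\mid w=j)=\varphi_j$ and $\mathbb E(\|f(X)\|^2\mid w=j)<\infty$ for all $j$.

**A2)** The gains satisfy $0<a_t\le1$, $\sum a_t=\infty$, and $\sum a_t^2<\infty$.

The algorithm of [2] is

$$\hat\varphi_1^{(k)}=f(X_1^{(k)}),\qquad \hat\varphi_{t+1}^{(k)}=\hat\varphi_t^{(k)}-a_t\big(\hat\varphi_t^{(k)}-f(X_{t+1}^{(k)})\big).\tag{1}$$

Put $v_1=1$ and $v_{t+1}=(1-a_t)^2v_t+a_t^2$. By A2), $\limsup v_t\le\sum_{s\ge n}a_s^2$ for every $n$, so $v_t\to0$. For $a_t=1/(t+1)$ we have $v_t=1/t$.

Let $\bar\varphi_k$ and $\sigma_k^2$ be the mean and total variance of $f(X)$ given $\hat w=k$. The convergence theorem of [2] can be written as

$$\hat\varphi_t^{(k)}\to\bar\varphi_k\ \text{ a.s.},\qquad \mathbb E\|\hat\varphi_t^{(k)}-\bar\varphi_k\|^2=\sigma_k^2v_t.\tag{2}$$

Indeed, the equality follows by induction. Moreover, $\|\hat\varphi_t^{(k)}-\bar\varphi_k\|^2+\sigma_k^2\sum_{s\ge t}a_s^2$ is a nonnegative supermartingale whose mean tends to zero.

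The problem is to learn $\varphi_k$ in place of $\bar\varphi_k$, and to find how fast this can be done.

## III. A MODEL FOR LABELING ERRORS

As in [2], we use Chittineni's model [13]. Write $\epsilon_{kj}=P(w=j\mid\hat w=k)$ and $E=(\epsilon_{kj})$. This stochastic matrix is unknown.

**A3)** Given $w$, the vector $X$ is independent of $\hat w$.

It follows that $\bar\varphi_k=\sum_j\epsilon_{kj}\varphi_j$. The next two assumptions are not made in [2].

**A4)** There is a given real statistic $Y=Y(X)$ that is distributed as $\mu_j+Z$ in class $j$. The law of $Z$ is unknown, has mean zero, and does not depend on $j$. Also, $\mathbb E(Y^2\mid w=j)\le1$.

**A5)** For a known $\gamma\in(0,1/2)$, we have $\epsilon_{kk}\ge1/2+\gamma$ for all $k$.

Any known second-moment bound can be reduced to one by rescaling. Neither assumption can simply be omitted. If the class laws are unrestricted, the observed mixtures could themselves be correctly labeled classes. If $m=2$ and all $\epsilon_{kj}=1/2$, the means $(-a,a)$ cannot be distinguished from $(0,0)$, because the random sign can be absorbed in $Z$.

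Let $\Theta$ be the compact set of $u=(\mu,E)$ with $\mu\in[-1,1]^m$ and $E$ a stochastic matrix satisfying A5). Put $L=2m-1$. Along with (1), run the same recursion on the statistic

$$\big(Y,\ e^{\mathrm iY/L},\ e^{2\mathrm iY/L},\dots,e^{L\mathrm iY/L}\big),$$

and call the result $U_t^{(k)}$. Its expectation is

$$M_k(u,\psi)=\Big(\sum_j\epsilon_{kj}\mu_j,\ \Big(\psi_l\sum_j\epsilon_{kj}e^{\mathrm il\mu_j/L}\Big)_{l=1}^{L}\Big),$$

where $\psi_l=\mathbb Ee^{\mathrm ilZ/L}$. Since $\cos x\ge1-x^2/2$, we have $1/2\le|\psi_l|\le1$.

The corrected estimates $(\hat\mu_t,\hat E_t)$ are obtained from a measurable minimizer of

$$\sum_k\|U_t^{(k)}-M_k(u',\psi')\|^2,\qquad u'\in\Theta,\quad \psi'\in\mathbb C^L,\quad \tfrac12\le|\psi'_l|\le1.\tag{3}$$

Finally, set

$$\tilde\varphi_t^{(j)}=\sum_k(\hat E_t^{-1})_{jk}\,\hat\varphi_t^{(k)}.\tag{4}$$

The inverse exists because, by diagonal dominance, every stochastic matrix satisfying A5) has $\|E^{-1}\|_\infty\le1/(2\gamma)$. The number of quantities stored does not grow with $t$.

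## IV. CONVERGENCE OF THE LEARNING ALGORITHM

Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $m$ and $\gamma$ unless indicated. For a polynomial $h$, let $\|h\|$ be its largest absolute coefficient, and let $|h|_\mu=\max_i|h(\mu_i)|$. For a signed measure $\beta$, write $\beta(h)=\int h\,d\beta$. Let $H_a$ be the indicator of $(-\infty,a]$.

For a pair $u=(\mu,E)$, $u'=(\nu,E')$ in $\Theta$, define

$$D=\max_j|\mu_j-\nu_j|,\qquad \Delta=\max_j\mu_j-\min_j\mu_j,$$

$$B=E'^{-1}E,\qquad \beta_j=\sum_iB_{ji}\,\delta_{\mu_i-\nu_j}.$$

Both $B$ and $B^{-1}$ are bounded and have unit row sums. Thus each $\beta_j$ is a signed measure on $[-2,2]$ with mass one and bounded total variation. We measure the discrepancy of the pair by

$$\eta=\eta(u,u')=\max\big\{|\beta_j(z)|,\ |\beta_j(z^r)-\beta_1(z^r)|:\ 1\le j\le m,\ 1\le r\le2m-1\big\}.$$

Put $\Gamma_k=\sum_j\epsilon_{kj}\delta_{\mu_j}$ and $\Gamma'_k=\sum_j\epsilon'_{kj}\delta_{\nu_j}$. Since $E=E'B$,

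$$\Gamma_k=\sum_j\epsilon'_{kj}\,\delta_{\nu_j}*\beta_j.\tag{5}$$

By A5),

$$|\Gamma_k(H_a)-\Gamma'_k(H_a)|\ge2\gamma\quad\text{for }a\text{ strictly between }\mu_k\text{ and }\nu_k.\tag{6}$$

We use Newton's formula, with repeated nodes allowed, for a function $H$ that is smooth near the points involved:

$$H(y)=\sum_{r=0}^nH[x_0,\dots,x_r]\prod_{i<r}(y-x_i)+H[x_0,\dots,x_n,y]\prod_{i\le n}(y-x_i).\tag{7}$$

Take as nodes the $2m$ points $\mu_i-\nu_j$ and $\mu_i-\nu_{j'}$, $1\le i\le m$, in any order. The remainder vanishes at each of them, so

$$|\beta_j(H)-\beta_{j'}(H)|\le C\eta\max_{r\le2m-1}|H[x_0,\dots,x_r]|.\tag{8}$$

Four lemmas relate $D$ to $\eta$.

**Lemma 1:** If $x_0,\dots,x_r$ lie at distances $0<s_0\le\dots\le s_r$ from $a$, then

$$|H_a[x_0,\dots,x_r]|\le 2^r/(s_1\cdots s_r).$$

*Proof:* The case $r=0$ is clear. For $r\ge1$, the divided difference is zero if all nodes lie on one side of $a$. Otherwise, take $x_i$ on the side opposite to $x_r$, so that $|x_r-x_i|\ge s_r$. Apply the recursion for divided differences to these two nodes. By induction, each of the two resulting differences of order $r-1$ is at most $2^{r-1}/(s_1\cdots s_{r-1})$ in absolute value. ∎

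**Lemma 2:** Let $b=\max\{m+1,\lfloor(m+1)^2/4\rfloor-1\}$. Every pair in $\Theta$ satisfies the following.

a) $D\le C(\Delta+\eta)$.

b) $D\le C\big(\eta+\Delta^{1-(m+1)/b}\,\eta^{1/b}\big)$, with the convention $0^0=1$.

c) If $|\mu_i-\mu_j|\ge\kappa\Delta>0$ for all $i\ne j$, then $D\le C_\kappa\eta/\Delta^m$ and $\|E-E'\|_\infty\le C_\kappa\eta/\Delta^{m+1}$.

d) If $m\ge3$, then $\Delta^mD^{m-1}\le C\eta$.

*Proof:* Part a) follows from

$$\beta_j(z)=\sum_iB_{ji}(\mu_i-\mu_j)+\mu_j-\nu_j.$$

If $\eta\ge\Delta^{m+1}$, then b) and c) follow from a), $\Delta\le2$, and $\|E-E'\|_\infty\le2$. For these two parts we may therefore assume $x:=\eta/\Delta^{m+1}<1$.

*Step 1: Normalization.* In Steps 1–4, apply the map $y\mapsto(y-\min\mu)/\Delta$ to both $\mu$ and $\nu$, keeping the same symbols. The matrix $B$ is unchanged. The $\mu_i$ now lie in $[0,1]$ and include both endpoints. By a), $|\nu_j|\le C$ and $D\le C$. Also, $\beta_j(z)=O(x)$ and $\beta_j(z^r)-\beta_1(z^r)=O(x)$ for $r\le m+1$.

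It suffices to prove $D^b\le Cx$ and, under the hypothesis of c), $D+\|B-I\|_\infty\le C_\kappa x$.

Define $Gh(y)=\int h(y+z)\,\beta_1(dz)$. On polynomials of degree at most $m+1$, this operator is triangular with unit diagonal and bounded entries. It therefore preserves degrees, and $\|Gh\|\asymp\|h\|$. Expanding $h(\nu_j+z)$ in powers of $z$ gives

$$\sum_iB_{ji}h(\mu_i)=Gh(\nu_j)+O(x\|h\|),\qquad \deg h\le m+1.\tag{9}$$

List the entries of $\mu$ in Leja order $y_1,\dots,y_m$. That is, take $y_1=0$, put $N_l(y)=\prod_{i\le l}(y-y_i)$, and choose $y_{l+1}$ among the remaining entries to maximize $|N_l|$. With $N_0=1$ and $d_l=|N_l|_\mu$, we have

$$y_2=1,\qquad 1=d_0=d_1\ge d_2\ge\dots\ge d_m=0.$$

If $h=\sum_{r\le l}c_rN_r$ with $l<m$, evaluation at $y_{r+1}$ gives $|c_r|d_r\le|h|_\mu+\sum_{i<r}|c_i|d_i$. Hence $|c_r|d_r\le2^r|h|_\mu$, and

$$d_l\|h\|\le C|h|_\mu,\qquad\deg h\le l<m.\tag{10}$$

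Let $\tau$ be the least number such that

$$\Big|\sum_iB_{ji}h(\mu_i)-h(\nu_j)\Big|\le\tau\|h\|\quad\text{for all }j\text{ and all }h\text{ with }\deg h\le m.\tag{11}$$

Clearly $\tau\le C$.

*Step 2: Upper bounds on $\tau$.* We claim that

$$d_{l-1}\tau\le C(d_l+x),\qquad1\le l\le m.\tag{12}$$

We may assume $d_{l-1}>0$. Put $\tau_l=(d_l+x)/d_{l-1}$, so that $\tau_l\ge d_l+x$. Apply (9) to $h(y)=(y-\nu_j)N_l(y)$. The left side is $O(d_l)$, while

$$Gh(\nu_j)=\beta_1(z)N_l(\nu_j)+S(\nu_j),\qquad S=\sum_{r=1}^l\beta_1(z^{r+1})\frac{N_l^{(r)}}{r!}.$$

The polynomial $S$ does not depend on $j$, so $|S|_\nu\le C(d_l+x)$. Also, $\deg S<l$ and $\|S\|\le C$.

Now apply (9) to $G^{-1}S$ and multiply by $B^{-1}$. This gives $|G^{-1}S|_\mu\le C(d_l+x)$. By (10), $\|S\|\le C\tau_l$.

The polynomial $N_l^{(r)}/r!$ has degree $l-r$, leading coefficient $\binom lr$, and bounded coefficients. Reading the coefficients of $S$ from the top therefore gives $\beta_1(z^r)=O(\tau_l)$ for $2\le r\le l+1$. The same bound holds for $r=1$.

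By (9), the left side of (11) is then $O(\tau_l\|h\|)$ whenever $\deg h\le l$. Taking $h=N_l$ shows that $|N_l|_\nu\le C\tau_l$.

Any $h$ of degree at most $m$ can be written as $N_lh_1+h_2$, with $\deg h_2<l$ and $\|h_1\|+\|h_2\|\le C\|h\|$. The first term is $O(\tau_l\|h\|)$ at every $\mu_i$ and $\nu_j$, and the second has just been treated. Hence $\tau\le C\tau_l$, which is (12).

Starting from $d_m=0$ and using $\tau\le C$, downward induction in (12) yields

$$d_{l-1}\,\tau^{m-l+1}\le Cx,\qquad1\le l\le m.\tag{13}$$

*Step 3: Lower bounds on $d_l+\tau$.* We claim that

$$D^{l-1}\le C(d_l+\tau),\qquad2\le l\le m.\tag{14}$$

Suppose $D=|\mu_k-\nu_k|>0$. Choose $a$ between $\mu_k$ and $\nu_k$ at distance at least $D/(4m)$ from every $\mu_i$ and $\nu_i$. At these $2m$ points, expand $H_a$ by (7) with nodes $y_1,\dots,y_l$.

Each divided difference of positive order in this expansion has order at most $l$ and includes the nodes 0 and 1. One of these two is at distance at least $1/2$ from $a$. By Lemma 1 and $D\le C$, all the divided differences are $O(D^{1-l})$.

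Integrate the expansion against $\Gamma_k-\Gamma'_k$. By (5) and (11), $(\Gamma_k-\Gamma'_k)(N_r)=O(\tau)$ for $r<l$. For the remainder, $|N_l|_\mu=d_l$, and (11) gives $|N_l|_\nu\le C(d_l+\tau)$. Thus (6) gives $2\gamma\le CD^{1-l}(d_l+\tau)$, which is (14).

*Step 4: Parts b) and c).* Let $l\ge2$ be the least index with $d_l\le\tau$. By (14), $\tau\ge cD^{l-1}$. We also have $d_{l-1}\ge cD^{l-2}$. This is trivial for $l=2$, and otherwise follows from (14) and $d_{l-1}>\tau$. By (13),

$$x\ge cD^{(l-1)(m-l+2)-1}\ge cD^b,$$

because $(l-1)(m-l+2)\le\lfloor(m+1)^2/4\rfloor$ and $D\le C$. This proves b).

Under the hypothesis of c), $d_{m-1}\ge\kappa^{m-1}$, so (12) gives $\tau\le C_\kappa x$. If $D>\kappa/2$, then $x\ge c_\kappa$ and the conclusion is trivial. Otherwise, (11) gives

$$(\kappa/2)^{m-1}|\nu_j-\mu_j|\le|N_m(\nu_j)|\le C\tau.$$

Let $\ell_i$ be the Lagrange basis polynomials for the nodes $\mu$. By (11) again,

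$$B_{ji}=\ell_i(\nu_j)+O_\kappa(x)=\ell_i(\mu_j)+O_\kappa(x).$$

Since $E-E'=E'(B-I)$, part c) follows.

*Step 5: Part d).* Return to the original coordinates. We first show that $\eta(u',u)\le C\eta(u,u')$. Put $J(s)=\beta_1(e^{sz})$ and $e^{s\mu}=(e^{s\mu_i})_i$. In Taylor coefficients up to order $2m-1$,

$$Be^{s\mu}=J(s)e^{s\nu}+O(\eta).$$

Since $J(0)=1$, we may multiply by $B^{-1}/J(s)$ to obtain

$$e^{-s\mu_j}(B^{-1}e^{s\nu})_j=1/J(s)+O(\eta).$$

The left side generates the moments for the reversed pair, and $(1/J)'(0)=O(\eta)$. This proves the assertion.

Let $\Delta'=\max\nu-\min\nu$. After reversing the pair if necessary, it is enough to prove $\Delta'^mD^{m-1}\le C\eta$ when $\Delta'\ge\Delta$ and $\Delta'>0$. Put

$$F_j(a)=\beta_j(H_a),\qquad W=(\eta/\Delta'^m)^{1/(m-1)}.$$

Suppose $|\nu_j-\nu_{j'}|\ge\Delta'/2$. Let $a\in[-2,2]$ be at distance $s>0$ from the nearest node in (8). For each $i$, one of $\mu_i-\nu_j$ and $\mu_i-\nu_{j'}$ is at distance at least $\Delta'/4$ from $a$. So $m$ of the $2m$ distances are at least $\Delta'/4$, and all lie in $[s,4]$. Lemma 1 and (8) give

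$$|F_j(a)-F_{j'}(a)|\le C\min\{1,(W/s)^{m-1}\}.$$

The difference vanishes outside $[-2,2]$. Since $m\ge3$, integration gives $\|F_j-F_{j'}\|_{L^1}\le CW$.

Let $j_-$ and $j_+$ index the smallest and largest entries of $\nu$. The last bound applies to these two indices, and it links every other index to one of them. It therefore holds for all $j,j'$.

Put $z_0=\min\mu-\min\nu$. Then $F_{j_-}=0$ on $(-\infty,z_0)$. Since $\Delta\le\Delta'$, we also have $F_{j_+}=1$ on $[z_0,\infty)$. Consequently,

$$\|F_j-1_{[z_0,\infty)}\|_{L^1}\le CW\quad\text{for every }j.$$

The integral of $1_{[z_0,\infty)}-F_j$ is $\beta_j(z)-z_0$, so $|z_0|\le CW+\eta\le CW$. Thus $\|F_j-1_{[0,\infty)}\|_{L^1}\le CW$. By (5) and (6),

$$2\gamma|\mu_k-\nu_k|\le\int|\Gamma_k(H_a)-\Gamma'_k(H_a)|\,da\le CW.$$

This proves d). ∎

The next lemma supplies pairs that are hard to distinguish.

**Lemma 3:**

a) There is $\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$ and $0<\lambda\le1$, some pair in $\Theta$ has $D\ge c\sigma\lambda$ and $\eta\le C\sigma\lambda^{m+1}$. In each of its two mean vectors, the entries lie in $[-\lambda,\lambda]$ and are at least $\lambda/m$ apart.

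b) If $m\ge5$, then for all sufficiently small $\rho>0$, some pair in $\Theta$ has $D\ge c\rho^{m-1}$ and $\eta\le C\rho^{m^2+m-5}$.

*Proof:* Both parts use one construction. Take distinct bounded $\mu_i$, with Lagrange basis $\ell_i$, and put $P(y)=\prod_i(y-\mu_i)$. Take $g(s)=\sum_{r=2}^{m+1}g_rs^r$ with bounded coefficients. Let $T=1+\sigma g(\partial)$, where $\partial=d/dy$.

Suppose the roots $\nu_j$ of $TP$ are real and bounded, and define $B_{ji}=T\ell_i(\nu_j)$. Then

$$\sum_iB_{ji}h(\mu_i)=Th(\nu_j),\qquad\deg h\le m,\tag{15}$$

because this holds for each $\ell_i$ and for $P$. In particular, $B$ has unit row sums.

Let $E'$ be the stochastic matrix with diagonal entries $3/4+\gamma/2$ and equal off-diagonal entries. If $\|B-I\|_\infty$ is at most a small constant, then $E=E'B$ is stochastic and satisfies A5).

By (15), $\beta_j(z)=0$ and $\beta_j(z^r)=\sigma r!\,g_r$ for $2\le r\le m$. These values do not depend on $j$. Next apply (15) to $(y-\nu_j)^{m+1}-(y-\nu_j)P$. Since $T((y-\nu_j)P)=(y-\nu_j)TP+\sigma g'(\partial)P$, we get

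$$\beta_j(z^{m+1})=\sigma(m+1)!\,g_{m+1}-\sigma\,(g'(\partial)P)(\nu_j).$$

For $m+2\le r\le2m-1$, write $(y-\nu_j)^r=Ph_1+h_2$ with $\deg h_2<m$. Since $P(\nu_j)=O(\sigma)$,

$$\beta_j(z^r)=Th_2(\nu_j)=-P(\nu_j)h_1(\nu_j)+O(\sigma)=O(\sigma).$$

Now multiply $\mu$ and $\nu$ by $\lambda\le1$. This multiplies $D$ by $\lambda$ and the $r$th moments by $\lambda^r$. The scaled pair therefore has

$$\eta\le C\sigma\lambda^{m+1}\big(|g'(\partial)P|_\nu+\lambda\big),\tag{16}$$

where $P$ and $\nu$ on the right are the unscaled ones.

For a), take the $\mu_i$ equally spaced from $-1$ to $1$, and take $g(s)=s^2$. For small $\sigma$, the implicit function theorem gives

$$\nu_j=\mu_j-2\sigma\sum_{i\ne j}\frac1{\mu_j-\mu_i}+O(\sigma^2),\qquad B=I+O(\sigma).$$

Both extreme roots move inward by at least $c\sigma$, and all gaps remain at least $1/m$. Now use (16).

For b), put $n=m-1$. Take $\mu_i=i\rho$ for $i\le n$, and $\mu_m=1$. Determine $g$ by

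$$g'(\partial)P=y^{n-1}(y-1).\tag{17}$$

This is a triangular system with constant nonzero diagonal, so the $g_r$ are polynomials in $\rho$.

At $\rho=0$ we have $P=y^m-y^n$. Write $g'(s)=\sum_{r=1}^mk_rs^r$ in that case. Comparing coefficients in (17) gives

$$mk_1=1,\qquad mk_2=\frac1m-\frac1n,\qquad mk_r=k_{r-1}\quad(3\le r\le m).$$

Thus no $k_r$ vanishes, and at $\rho=0$,

$$A:=(g(\partial)P)(0)=n!\,k_n-(n-1)!\,k_{n-1}=-(n-1)!\,k_n\ne0.$$

Take $\sigma=\varepsilon\rho^n$. Then

$$\rho^{-n}(TP)(\rho z)=(\rho z-1)\prod_{i\le n}(z-i)+\varepsilon\,(g(\partial)P)(\rho z).$$

The right side is a polynomial in $(z,\rho,\varepsilon)$. For $\varepsilon=0$ and small $\rho$, it has the simple roots $1,\dots,n$. The implicit function theorem gives real roots

$$\nu_j=\rho\big(j+\varepsilon(A_j+O(\rho+\varepsilon))\big),\qquad A_j=A\Big/\prod_{i\le n,\,i\ne j}(j-i)\ne0,$$

for $j\le n$. The remaining root is $\nu_m=1+O(\sigma)$, since $P'(1)\to1$ as $\rho\to0$.

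We check that $B$ is close to $I$. Since $\|\ell_i\|\le C\rho^{1-n}$, both $\|T\ell_i-\ell_i\|$ and $\ell_i(\nu_m)-\ell_i(1)$ are $O(\varepsilon\rho)$. The polynomials $z\mapsto\ell_i(\rho z)$ have bounded coefficients, so $\ell_i(\nu_j)-\ell_i(\mu_j)=O(\varepsilon)$ for $j\le n$. Hence $B=I+O(\varepsilon)$.

Fix a sufficiently small $\varepsilon>0$. Before scaling, $D\ge c\rho$, and (17) gives $|g'(\partial)P|_\nu\le C\rho^{m-2}$. Take $\lambda=\rho^{m-2}$. The scaled pair lies in $\Theta$ and has $D\ge c\rho^{m-1}$. By (16),

$$\eta\le C\rho^{m-1+(m-2)(m+2)}=C\rho^{m^2+m-5}.\qquad∎$$

**Lemma 4:** There is a rational number $\theta=\theta(m,\gamma)$ with the following properties. Every pair in $\Theta$ has $D\le C\eta^{1/\theta}$. For each $x\in(0,1]$, some pair has $\eta\le x$ and $D\ge cx^{1/\theta}$. Moreover,

$$\theta=m+1\qquad(m\le4),\tag{18}$$

$$m+2-\frac3{m-1}\le\theta\le2m-1-\frac{m(m-2)}{\lfloor(m+1)^2/4\rfloor-2}\qquad(m\ge5).\tag{19}$$

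*Proof:* Let $\omega(x)=\max\{D:\eta\le x\}$, the maximum being over $\Theta^2$. This set is compact and semialgebraic, and $D$ and $\eta$ are continuous semialgebraic functions on it.

We use two standard facts [14]. By the Tarski–Seidenberg theorem, such a maximum is a semialgebraic function of $x$. By Puiseux expansion, a positive semialgebraic function on $(0,x_0)$ is asymptotic, as $x\downarrow0$, to a positive multiple of $x^p$ for some rational $p$.

The function $\omega$ is positive for $x>0$ by Lemma 3a), and it tends to zero with $x$ by Lemma 2b). Hence $p>0$, and we put $\theta=1/p$. Since $\omega$ is nondecreasing and bounded, the first two assertions follow.

Letting $\lambda\to0$ in Lemma 3a) gives $\theta\ge m+1$. For $m\le4$ we have $b=m+1$, so Lemma 2b) gives (18).

Let $m\ge5$. Lemma 3b) gives $\theta\ge(m^2+m-5)/(m-1)$, the left side of (19). By Lemma 2b), either $D\le C\eta$ or $D^b\le C\Delta^{b-m-1}\eta$. In the second case, raise the inequality to the power $m$ and eliminate $\Delta$ by Lemma 2d). This gives

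$$D^{mb+(m-1)(b-m-1)}\le C\eta^{b-1}.$$

The ratio of these exponents is $\theta_+=2m-1-m(m-2)/(b-1)$. In both cases $D^{\theta_+}\le C\eta$, so $\theta\le\theta_+$. ∎

We can now prove convergence to the true values.

**Proposition 1:** Under A1)–A5), the estimates (3) and (4) have the following properties.

a) Whether or not the $\mu_j$ are distinct,

$$\hat\mu_t\to\mu\ \text{ a.s.},\qquad\mathbb E\|\hat\mu_t-\mu\|_\infty^2\le Cv_t^{1/\theta}\quad\text{for all }t.$$

The constant does not depend on $\mu$, $E$, or the law of $Z$.

b) If the $\mu_j$ are distinct, then $\hat E_t\to E$ and $\tilde\varphi_t^{(j)}\to\varphi_j$ a.s. for every $j$. The mean square errors of $\hat\mu_t$, $\hat E_t$, and $\tilde\varphi_t^{(j)}$ are at most $Kv_t$, where $K$ depends on the model but not on $t$.

*Proof of Proposition:* Let $(u,\psi)$ be the true values, and put

$$\xi_t^2=\sum_k\|U_t^{(k)}-M_k(u,\psi)\|^2.$$

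Applying (2) to $U_t^{(k)}$ gives $\xi_t\to0$ a.s. and $\mathbb E\xi_t^2\le2m^2v_t$.

Let $(u',\psi')$ be the minimizer in (3). The true values are admissible there, so $\|M_k(u,\psi)-M_k(u',\psi')\|\le2\xi_t$ for each $k$. Multiply these differences by $E'^{-1}$ and write $\zeta=e^{\mathrm iz/L}$. Since $|\psi_l|\ge1/2$,

$$\beta_j(z)=O(\xi_t),\qquad\beta_j(\zeta^l)=\psi'_l/\psi_l+O(\xi_t),\quad1\le l\le L.$$

Thus $(\beta_j-\beta_1)(\zeta^l)=O(\xi_t)$ for $0\le l\le2m-1$.

For $|z|\le2$, the point $\zeta$ lies on the arc $|\arg\zeta|\le2/3$, where $z^r=(-\mathrm iL\log\zeta)^r$. This function of $\zeta$ is analytic near the convex hull of the arc. By the Hermite–Genocchi formula, its divided differences of order at most $2m-1$ on the arc are bounded, for each $r\le2m-1$.

The measure $\beta_j-\beta_1$ has at most $2m$ atoms. On these atoms, $z^r$ therefore agrees with a polynomial in $\zeta$ of degree at most $2m-1$ with bounded coefficients. Hence

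$$\eta(u,u')\le C\xi_t.\tag{20}$$

Lemma 4 now gives $\|\hat\mu_t-\mu\|_\infty\le C\xi_t^{1/\theta}$. Part a) follows, using Jensen's inequality for the expectation.

If the $\mu_j$ are distinct, Lemma 2c) and (20) give

$$\|\hat\mu_t-\mu\|_\infty+\|\hat E_t-E\|_\infty\le K\xi_t.$$

Let $\Phi$, $\hat\Phi_t$, and $\tilde\Phi_t$ be the matrices with rows $\varphi_j$, $\hat\varphi_t^{(j)}$, and $\tilde\varphi_t^{(j)}$. Then

$$\tilde\Phi_t-\Phi=\hat E_t^{-1}\big[(\hat\Phi_t-E\Phi)+(E-\hat E_t)\Phi\big].$$

Since $\hat E_t^{-1}$ is bounded, (2) completes the proof of b). ∎

### Implications of Proposition 1

1) One translated feature with distinct class means suffices to correct every parameter covered by A1). The other features may have different dispersions and shapes in different classes.

2) If each coordinate of $f(X)$ satisfies A4), part a) can be applied to each coordinate. This learns all the $\varphi_j$ without any distinctness condition.

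3) For $a_t=1/(t+1)$, the rate in part a) cannot be improved. To state this, let $\mathcal M$ be the class of all models satisfying A3)–A5) with the given $m$ and $\gamma$. For $\mathcal A\subset\mathcal M$, put

$$R_t(\mathcal A)=\inf_{\check\mu}\ \sup_{\mathcal A}\ \big(\mathbb E\|\check\mu-\mu\|_\infty^2\big)^{1/2}.$$

The infimum is over all estimators, recursive or not, based on $t$ values of $Y$ for each label. If $Y$ is a coordinate of $X$, observing the other coordinates does not reduce this risk, since they may be independent noise.

**Proposition 2:** For every $m\ge2$ and $t\ge1$,

$$R_t(\mathcal M)\asymp t^{-1/(2\theta)},$$

and (3) with $a_t=1/(t+1)$ attains this rate. In particular, the minimax rate is $t^{-1/(2m+2)}$ if and only if $m\le4$.

*Proof:* The upper bound is Proposition 1a). For the lower bound, take any pair $u,u'$ in $\Theta$. Let $V_0$ be standard normal, with density $p_0$, and let $V\sim\Gamma_1$ and $V'\sim\Gamma'_1$ be independent of it. Consider two models, with matrices $E$ and $E'$, in which class $j$ has, respectively,

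$$2Y=\mu_j+V_0+V'-\mathbb EV',\qquad 2Y=\nu_j+V_0+V-\mathbb EV.$$

In each class $\mathbb EY^2\le3/4$, so both models belong to $\mathcal M$. Their mean vectors are $\mu/2$ and $\nu/2$. Given label $k$, the densities of $2Y$ are

$$p_k(y)=(p_0*\Gamma_k*\Gamma'_1)(y+\mathbb EV'),\qquad p_k^*(y)=(p_0*\Gamma'_k*\Gamma_1)(y+\mathbb EV).$$

By (5), $|\mathbb EV-\mathbb EV'|\le\eta$ and $\Gamma_k=\Gamma'_k*\beta_1+\Lambda_k$, where $\Lambda_k=\sum_j\epsilon'_{kj}\delta_{\nu_j}*(\beta_j-\beta_1)$. Hence

$$\Gamma_k*\Gamma'_1-\Gamma'_k*\Gamma_1=\Lambda_k*\Gamma'_1-\Lambda_1*\Gamma'_k.$$

Apply (8) to translates of $p_0$, bounding divided differences by derivatives. Treat the difference between the two shifts by the mean value theorem. This gives

$$|p_k(y)-p_k^*(y)|\le C\eta\max_{r\le2m-1,\ |a|\le5}|p_0^{(r)}(y-a)|.$$

Since $p_k^*(y)\ge\min_{|a|\le3}p_0(y-a)$,

$$\int\frac{(p_k-p_k^*)^2}{p_k^*}\le C\eta^2\int(1+|y|)^{4m}e^{-y^2/2+13|y|}\,dy\le C\eta^2.$$

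The Kullback–Leibler divergence between the laws of the two complete samples is therefore at most $Ct\eta^2$. Choose $c_0\in(0,1]$ so that it is at most $1/2$ whenever $\eta\le c_0t^{-1/2}$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

We finish with Le Cam's two-point argument [15]. The events $\|\check\mu-\mu/2\|_\infty<D/4$ and $\|\check\mu-\nu/2\|_\infty<D/4$ are disjoint. So in one of the two models, the error is at least $D/4$ with probability at least $1/4$. For every class $\mathcal A$ containing both models,

$$\eta\le c_0t^{-1/2}\quad\Longrightarrow\quad R_t(\mathcal A)\ge D/8.\tag{21}$$

Apply this to the pair given by Lemma 4 with $x=c_0t^{-1/2}$. The last assertion follows from (18) and (19). ∎

4) The sample size at which correction becomes useful can be found explicitly for every $m$. For $0<\lambda\le1$, let $\mathcal M(\lambda)$ consist of the models in $\mathcal M$ with $\max\mu-\min\mu\le\lambda$. Let $\mathcal M^*(\lambda)$ consist of those that also have $|\mu_i-\mu_j|\ge\lambda/(2m)$ for all $i\ne j$.

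**Proposition 3:** Let $m\ge2$.

a) For $t^{-1/2}\le\lambda\le1$,

$$R_t(\mathcal M^*(\lambda))\asymp\min\{\lambda,\ t^{-1/2}\lambda^{-m}\}.$$

b) For any sequence $\lambda_t\in(0,1]$,

$$R_t(\mathcal M(\lambda_t))/\lambda_t\to0\quad\text{if and only if}\quad t\lambda_t^{2m+2}\to\infty.$$

The upper bounds are attained by (3) with $a_t=1/(t+1)$, which does not use $\lambda$.

*Proof:* In Lemma 3a), take $\sigma=c_1\min\{1,t^{-1/2}\lambda^{-m-1}\}$ with $c_1$ small. Then $\eta\le c_0t^{-1/2}$, and the two models in the preceding proof belong to $\mathcal M^*(\lambda)$. By (21),

$$R_t(\mathcal M(\lambda))\ge R_t(\mathcal M^*(\lambda))\ge c\min\{\lambda,t^{-1/2}\lambda^{-m}\}$$

for all $\lambda\in(0,1]$. This proves the lower bound in a) and necessity in b).

On $\mathcal M^*(\lambda)$ we have $\lambda/4\le\Delta\le\lambda$. The upper bound in a) follows from (20), the bound $\mathbb E\xi_t^2\le C/t$, and parts a) and c) of Lemma 2 with $\kappa=1/(2m)$.

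On $\mathcal M(\lambda)$, Lemma 2b) and (20) give

$$\|\hat\mu_t-\mu\|_\infty/\lambda\le C\big(\xi_t/\lambda+(\xi_t/\lambda^{m+1})^{1/b}\big).$$

The right side tends to zero in mean square, uniformly over the class, when $t\lambda^{2m+2}\to\infty$. ∎

## V. DISCUSSION

Under A4) and A5), the bias described in [2] can be removed without clean samples or a parametric family. For two, three, and four classes, the best worst-case errors for the means are of order $t^{-1/6}$, $t^{-1/8}$, and $t^{-1/10}$.

Proposition 3 also shows when the original algorithm is adequate. Applied to $Y$ with $a_t=1/(t+1)$, it has root mean square error at most $\lambda+Ct^{-1/2}$ on $\mathcal M(\lambda)$. It is therefore rate optimal for $t^{-1/2}\le\lambda\le t^{-1/(2m+2)}$. When $\lambda$ is of larger order than $t^{-1/(2m+2)}$, the corrected estimate has error $o(\lambda)$, whereas the worst-case bias of (1) is of order $\lambda$.

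With five or more classes, comparably spaced means are no longer the hardest case. Their worst error over all $\lambda$ is of order $t^{-1/(2m+2)}$. Lemma 3b) shows that a tight group of $m-1$ classes, with one further class on a larger scale, is strictly harder.

Some questions remain. For $m\ge5$ the procedure is proved to be rate optimal, but we have not found the value of $\theta$ or shown that it is independent of $\gamma$. For five classes, (19) gives $25/4\le\theta\le48/7$. The procedure also uses the prior bounds in A4) and A5). Finally, (3) is a nonconvex minimization. Its size does not grow with $t$, but we make no claim about its cost as $m$ grows.
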